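# The Worst-Case Advantage of Event-Triggered Broadcasts in Separable Convex Optimization Is Exponential from Block Dimension Three On

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when event-triggered communication is better than every fixed communication schedule. We consider $n$ agents with private convex costs and constraint sets, $d$ variables each, and publicly known coupling constraints. They share a broadcast channel, and computation is free. Let $N$ be the inverse relative accuracy and let $n\le N^{10}$. In the worst case the answer changes between $d=2$ and $d=3$. For $d\le2$, a periodic protocol needs only $O(\log^4N)$ bits per agent. For $d=3$, every time-triggered protocol, whatever its messages contain, needs $\Omega(N^{1/33})$ bits per agent on average. For $d\ge23$ it needs $\Omega(N^{1-20/d}/\log^2N)$ bits. In contrast, an event-triggered primal-dual method uses $O(N)$ rounds and $O(d^2\log^2N)$ bits for every agent. For $d=\lceil\log_2N\rceil$ this determines, up to logarithmic factors, the cost of the best schedule and the number of rounds needed with polylogarithmic communication.

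**Keywords** distributed optimization · separable convex programs · event-triggered communication · time-triggered communication · communication complexity · lower bounds

## 1 Introduction

**Motivation.** Meinel, Ulbrich and Albrecht [14] added event-triggered communication to the proximal center algorithm of Necoara and Suykens [16]. They proved that the iteration bound $O(1/\epsilon)$ is preserved, and they observed large savings in messages on power flow problems. Much of the later work also proves a rate and measures the savings numerically, see for example [8, 12]. Proven savings, as in [6], are typically relative to a particular periodic algorithm.

This leaves the basic question open. Is anything gained by letting events decide who transmits, or could a fixed schedule with better messages do as well? In control theory the corresponding comparison can go either way [3, 15].

We answer this question for separable convex programs with public coupling constraints, a broadcast channel and free computation. The table gives the worst-case number of bits per agent for $n\le N^{10}$ agents with at most $d$ variables each. The parameter $N$, defined in subsection 2.1, is proportional to $1/\epsilon$. The upper bounds hold for every agent. The lower bounds hold for the average over the agents, for large $N$, and also for randomized protocols.

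| block dimension | best time-triggered protocol | event-triggered protocol |
|---|---|---|
| $d\le 2$ | $O(\log^4N)$ | $O(\log^2N)$ |
| $d=3$ | $\Omega(N^{1/33})$ | $O(\log^2N)$ |
| $d\ge 23$ | $\Omega(N^{1-20/d}/\log^2N)$ | $O(d^2\log^2N)$ |
| $d=\lceil\log_2N\rceil$ | $\Omega(N/\log^2N)$ and $O(N\log^2N)$ | $O(\log^4N)$ |

Our main result is the middle column. Polylogarithmic communication is possible on a fixed schedule exactly when $d\le2$. For logarithmic $d$, no schedule is much better than a first order method in which everybody transmits in every iteration.

The closest earlier work is by Dong, Jiang, Lee, Padmanabhan and Ye [7]. They minimize a sum of Lipschitz convex functions, the $i$th depending on $d_i$ variables, with $\tilde O(\sum_i d_i\log(1/\epsilon))$ subgradient calls. Ghadiri et al. [9] obtain a weighted version and a corresponding bound on broadcast bits. It is therefore known that an adaptive order of speakers can give polylogarithmic communication on average. Our event-triggered method borrows the use of polar volumes from [7], and adds a bound for every agent together with $O(N)$ rounds. Neither [7] nor [9] decides whether adaptivity is necessary. Round lower bounds such as those of [2] restrict the operations of the agents and use high-dimensional local problems. Ours allow arbitrary operations and small blocks.

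**Contents.** In section 2 we fix the model and present the event-triggered method. In section 3 we give the periodic protocol for $d\le2$. In section 4 we prove the lower bounds by encoding a pointer chasing problem in a convex program with small blocks.

## 2 A primal-dual scheme with event-triggered communication

### 2.1 Problem class and communication model

We consider

$$f^*=\min\Big\{\sum_{i=1}^n\Phi_i(x_i)\ :\ x_i\in X_i\subset\mathbb R^{d_i},\ Ax\in Q\Big\}.\tag{1}$$

The linear equality and inequality constraints of [14, 16] are a special case. Let $F_i$ equal $\Phi_i$ on $X_i$ and $+\infty$ elsewhere, and let $F(x)=\sum_iF_i(x_i)$. Vector norms are Euclidean and $\|A\|$ is the spectral norm. We write $\sigma_D$ for the support function of a set $D$, and $F_i^*$ for the convex conjugate of $F_i$.

**Assumptions 2.1.1**

1. *$X_i$ is compact, convex and contained in the ball of radius $R$ around $0$. $\Phi_i$ is convex and continuous, $Q$ is closed and convex, and $A\ne0$.*
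2. *There are a solution $x^*$ with $\|x^*\|\le R$ and a multiplier $y^*$ with $\|y^*\|\le\Lambda$. That is, $y^*$ is normal to $Q$ at $Ax^*$ and $-A^Ty^*\in\partial F(x^*)$.*
3. *The dimensions and $A,Q,R,\Lambda,\epsilon$ are public. Only agent $i$ knows $(\Phi_i,X_i)$.*

We call $\hat x$ an *$\epsilon$-solution* if

$$F(\hat x)+2\Lambda\operatorname{dist}(A\hat x,Q)\le f^*+\epsilon.\tag{2}$$

Since $F(\hat x)\ge f^*-\Lambda\operatorname{dist}(A\hat x,Q)$, this implies $|F(\hat x)-f^*|\le\epsilon$ and $\operatorname{dist}(A\hat x,Q)\le\epsilon/\Lambda$. We set

$$N=\|A\|R\Lambda/\epsilon$$

and assume $N\ge2$.

A *protocol* proceeds in rounds. In each round every agent broadcasts a possibly empty bit string. This string may be any function of its own data, the public data, shared random bits and all messages of earlier rounds. At the end agent $i$ outputs $\hat x_i$. On every instance, (2) must hold with probability at least $2/3$. Rounds and bits are counted in the worst case.

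A protocol is *time-triggered* if the length of each agent's message in each round depends only on the public data and the random bits. This covers periodic, round-robin and randomized schedules. In an *event-triggered* protocol the lengths may also depend on the run. Since everybody hears everything, our lower bounds also apply to agents that talk only to their neighbors or to a coordinator.

In sections 2 and 3 we rescale so that $R=\|A\|=2\Lambda=1$. With the 1-Lipschitz convex function $h(x)=\operatorname{dist}(Ax,Q)$, condition (2) becomes

$$F(\hat x)+h(\hat x)\le f^*+\frac1{2N}.\tag{3}$$

We denote the unit ball of $\mathbb R^{d_i}$ by $B_i$.

### 2.2 A trigger based on polar volume

The convergence proof below needs only that the *average* of an agent's answers is close to a certain convex set. As in approachability theory [4], single answers may be wrong. We therefore substitute made-up answers as long as their average stays safely inside the hull of the transmitted ones.

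For a convex body $C\subset\mathbb R^p$ and $\Sigma\in\mathbb R^{p+1}$ let

$$C^+=\{\theta\in\mathbb R^{p+1}:\langle\theta,(1,\zeta)\rangle\ge0\ \ \forall\zeta\in C\},\qquad\Psi_C(\Sigma)=\int_{C^+}e^{-\langle\theta,\Sigma\rangle}\,d\theta.$$

Integrating over the first coordinate gives, for $\kappa>0$,

$$\Psi_C\big(\kappa(1,\bar\zeta)\big)=\kappa^{-p-1}\int_{\mathbb R^p}\exp\big(-\sigma_{C-\bar\zeta}(\theta')\big)\,d\theta'.\tag{4}$$

This is finite exactly when $\bar\zeta\in\operatorname{int}C$. The last integral is then $p!$ times the volume of the polar body of $C-\bar\zeta$, whose logarithm is the universal barrier [17].

We use Grünbaum's inequality in the following form [13]: for a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.

**Lemma 2.2.1** *Let $\Sigma=\kappa(1,\bar\zeta)$ with $\kappa>0$ and $\bar\zeta\in\operatorname{int}C$. Let $z=(1,\zeta)$ and $C'=\operatorname{conv}(C\cup\{\zeta\})$. If $\Psi_C(\Sigma+z)>\Psi_C(\Sigma)$, then*

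$$\Psi_{C'}(\Sigma+z)\le(1-1/e)\,\Psi_C(\Sigma).$$

*Proof* By Fatou's lemma, $\phi(t)=\Psi_C(\Sigma+tz)$ is lower semicontinuous. Since $\phi(1)>\phi(0)$, its minimum on $[0,1]$ is attained at some $t<1$. By (4), $\phi$ is finite near $t$, hence differentiable there, and $\phi'(t)\ge0$. Thus the log-concave density on $C^+$ proportional to $e^{-\langle\theta,\Sigma+tz\rangle}$ has its mean in the halfspace $\langle\theta,z\rangle\le0$. As $C'^+=C^+\cap\{\langle\theta,z\rangle\ge0\}$, Grünbaum's inequality yields

$$\Psi_{C'}(\Sigma+z)\le\Psi_{C'}(\Sigma+tz)\le(1-1/e)\phi(t)\le(1-1/e)\phi(0).\qquad\square$$

### 2.3 The event-triggered algorithm

We apply this trigger to the method of Chambolle and Pock [5]. Let $K=\lceil8N\rceil$ and $\delta=1/(72nN)$. Fix a $\delta$-net in $B_i$ with at most $(3/\delta)^{d_i}$ points. Start with $x^0=0$, $y^0=0$ and $\Sigma_i=0$.

**Algorithm 2.3.1** *For $k=1,\dots,K$ do*

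1. *Set $w^k=x^{k-1}-A^Ty^{k-1}$ and define $\zeta_i^k(x)=(x,\ w_i^k-x,\ \langle x,w_i^k-x\rangle)$ for $x\in B_i$.*
2. *For $i=1,\dots,n$ in parallel:*

   **if** *$k>1$ and some $x\in B_i$ satisfies*
   $$\Psi_{C_i}\big(\Sigma_i+(1,\zeta_i^k(x))\big)\le\Psi_{C_i}(\Sigma_i),\tag{5}$$
   **then** *agent $i$ is silent, and $x_i^k$ is the lexicographically smallest such $x$,*

   **else** *agent $i$ computes $q_i^k=\arg\min_x\{F_i(x)+\frac12\|x-w_i^k\|^2\}$ and broadcasts a net point $x_i^k$ within distance $\delta$ of it. For $k=1$, let $C_i$ be the ball of radius $\delta$ around $\zeta_i^1(x_i^1)$. For $k>1$, replace $C_i$ by $\operatorname{conv}(C_i\cup\{\zeta_i^k(x_i^k)\})$.*
3. *Add $(1,\zeta_i^k(x_i^k))$ to $\Sigma_i$ for every $i$.*
4. *Set $y^k=\arg\min_{\|y\|\le1}\{\sigma_Q(y)-\langle y,A(2x^k-x^{k-1})\rangle+\frac12\|y-y^{k-1}\|^2\}$.*

At the end write $\Sigma_i=K(1,\bar x_i,\bar g_i,\bar t_i)$. Agent $i$ projects $(\bar x_i,\bar g_i,\bar t_i)$ onto the closed convex set

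$$G_i=\{(x,g,t):F_i(x)+F_i^*(g)\le t\},$$

obtains $(\hat x_i,\hat g_i,\hat t_i)$, and outputs $\hat x_i$. Everything except $q_i^k$ and this projection can be computed by all agents.

**Theorem 2.3.2** *Under Assumptions 2.1.1, Algorithm 2.3.1 finds an $\epsilon$-solution in $\lceil8N\rceil$ rounds. Agent $i$ broadcasts $O(d_i\log(nN))$ messages of $O(d_i\log(nN))$ bits each.*

*Proof* We first count the messages. We have $\|w_i^k\|\le2$, so $\zeta_i^k$ is bounded by 5 and is 5-Lipschitz on $B_i$. Hence $C_i$ has diameter at most 12. Put $p=2d_i+1$ and $c_p=\int_{\mathbb R^p}e^{-\|\theta\|}d\theta$.

After the first round, $\Psi_{C_i}(\Sigma_i)=c_p\delta^{-p}$. This value does not increase in a silent round. In every later round with a transmission, $x_i^k$ violates (5), so by Lemma 2.2.1 the value is multiplied by at most $1-1/e$. It therefore stays finite, and (4) gives

$$(\bar x_i,\bar g_i,\bar t_i)\in C_i,\qquad\Psi_{C_i}(\Sigma_i)\ge c_p12^{-p}K^{-p-1}.$$

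The number of messages is thus at most $1+2.2\,\big(p\ln(12/\delta)+(p+1)\ln K\big)$.

We now prove (3), using the form of the analysis given in [10]. Define

$$g^k=w^k-x^k,\qquad v^k=y^{k-1}-y^k+A(2x^k-x^{k-1}),\qquad M=\begin{pmatrix}I&-A^T\\-A&I\end{pmatrix}\succeq0.$$

For $u^k=(x^k,y^k)$ we have $M(u^{k-1}-u^k)=(g^k+A^Ty^k,\ v^k-Ax^k)$, however $x^k$ was chosen. Let $u=(x^*,y)$ with $\|y\|\le1$. Step 4 implies

$$\langle v^k,y^k-y\rangle\ge\sigma_Q(y^k)-\sigma_Q(y)\ge\langle y^k,Ax^*\rangle-\sigma_Q(y).$$

Consequently,

$$\langle g^k,x^k-x^*\rangle+\langle y,Ax^k\rangle-\sigma_Q(y)\le\langle M(u^{k-1}-u^k),u^k-u\rangle\le\tfrac12\|u^{k-1}-u\|_M^2-\tfrac12\|u^k-u\|_M^2.$$

We average over $k$, use $\|u\|_M^2\le4$ and maximize over $y$ to get

$$\sum_i\bar t_i-\langle\bar g,x^*\rangle+h(\bar x)\le2/K.\tag{6}$$

Since $w_i^k-q_i^k\in\partial F_i(q_i^k)$, we have $\zeta_i^k(q_i^k)\in G_i$. Every point of $C_i$ is therefore within $6\delta$ of $G_i$, and the final projection moves by at most $6\delta$. Moreover,

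$$F_i(\hat x_i)\le\hat t_i-F_i^*(\hat g_i)\le\hat t_i-\langle\hat g_i,x_i^*\rangle+F_i(x_i^*).$$

With (6) we obtain $F(\hat x)+h(\hat x)-f^*\le2/K+18n\delta\le1/(2N)$. □

**Remark 2.3.3**

*(i) The trigger depends only on earlier messages, so silence carries no hidden information.*

*(ii) If the else-branch is taken in every round, the average still lies in $C_i$ and the proof of (3) is unchanged. This gives a periodic protocol with $O(Nd_i\log(nN))$ bits for agent $i$.*

## 3 Time-triggered communication for blocks of dimension at most two

For scalar blocks it is classical to refine piecewise linear models repeatedly [11]. The idea of contracting the gap with a constant-factor model appears in iterative refinement [1]. We show that a primal-dual version of this idea works in the plane, for arbitrary coupling.

### 3.1 Short upper models in the plane

**Lemma 3.1.1** *Let $B$ be the unit disc, $a\in B$ and $0<\delta\le1/2$. Let $E:\mathbb R^2\to\mathbb R$ be convex and 2-Lipschitz with $0\le E\le4$ on $B$. Given $a$ and $\delta$, one can describe with $O(\log^3(1/\delta))$ bits a lower semicontinuous function $U\ge E$, with values in $\mathbb R\cup\{+\infty\}$, such that*

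$$U\Big(\frac{a+z}2\Big)\le0.6\,\big(E(a)+E(z)\big)+5\delta\qquad\text{for all }z\in B.$$

*Proof* Let $\gamma=1/20$. Consider the levels $c=\delta(1+\gamma)^j$, $j\ge0$, up to the first one that is at least 8. For each level let

$$D=\{z-a:\ z\in B,\ E(a)+E(z)\le c\},$$

and skip the level if $D$ is empty. The set $D'=\bigcup_{|\lambda-1|\le\gamma}\lambda D$ is compact and convex, with support function $\sigma_D+\gamma|\sigma_D|$.

On each side of the square $\|\theta\|_\infty=1$, the function $\sigma_D$ is a convex function of one variable with $|\sigma_D|\le3$. Split the side at a minimizer, and split the two monotone parts where $\sigma_D$ crosses a value $\pm\delta(1+\gamma)^j$. This gives $O(\log(1/\delta))$ segments. On each of them $\sigma_D$ varies by at most $\gamma\min|\sigma_D|+2\delta$.

Let $P$ be the polygon defined by $\langle\theta,\cdot\rangle\le\sigma_D(\theta)$ for all endpoints $\theta$ of these segments. By convexity, $\sigma_P\le\sigma_D+\gamma|\sigma_D|+2\delta$ on all four sides. Hence $D\subseteq P\subseteq D'+2\delta B$. Round the vertices of $P$ to precision $\delta$, take their convex hull and add $\delta B$. The resulting set $P_c$ is described by $O(\log^2(1/\delta))$ bits and satisfies

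$$D\subseteq P_c\subseteq D'+4\delta B.$$

A point $x\in a+\frac12P_c$ lies within $2\delta$ of some point $(1-\frac\lambda2)a+\frac\lambda2z$ with $z-a\in D$ and $|\lambda-1|\le\gamma$. Since $E(a),E(z)\ge0$, we get $E(x)\le\frac{1+\gamma}2c+4\delta$. Define $U(x)$ as the smallest of these bounds over all levels with $x\in a+\frac12P_c$, and as $+\infty$ if there is none. Then $U\ge E$.

For $z\in B$, the smallest level $c\ge E(a)+E(z)$ satisfies $c\le(1+\gamma)(E(a)+E(z))+\delta$, and $(a+z)/2\in a+\frac12P_c$. The claim follows from $(1+\gamma)^2/2<0.6$. □

### 3.2 The periodic algorithm

Adding a dummy coordinate if necessary, let all $d_i=2$. Define

$$\tilde F_i(x_i)=\min_{z}\{F_i(z)+\|x_i-z\|\},\qquad E_i(x_i,g_i)=\tilde F_i(x_i)+F_i^*(g_i)-\langle x_i,g_i\rangle,$$

$$E_0(x,g)=h(x)+h^*(-g)+\langle x,g\rangle\ge0.$$

Let $i\ge1$ and $x_i,g_i\in B$. The functions $E_i(\cdot,g_i)$ and $E_i(x_i,\cdot)$ are convex and 2-Lipschitz on $\mathbb R^2$. The Fenchel–Young inequality gives $E_i(x_i,g_i)\ge0$. Inserting a point $z\in\partial F_i^*(g_i)\subseteq B$ in the definition of $\tilde F_i$ gives $E_i(x_i,g_i)\le4$. Hence Lemma 3.1.1 applies in either argument.

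Let $\delta=1/(200nN)$, and start with $x=0$ and some $g\in-\partial h(0)$.

**Algorithm 3.2.1** *For $k=1,\dots,\lceil5\ln(16nN)\rceil$ do*

1. *Every agent $i$ broadcasts the model $U_i$ of $E_i(\cdot,g_i)$ at $a=x_i$ and the model $V_i$ of $E_i(x_i,\cdot)$ at $a=g_i$, padded to a fixed length.*
2. *Find $x^+\in\arg\min_{x'\in B^n}\{\sum_iU_i(x_i')+E_0(x',g)\}$.*
3. *Find $g^+\in\arg\min_{g'\in B^n}\{\sum_iV_i(g_i')+E_0(x,g')\}$.*
4. *Set $(x,g)=(x^+,g^+)$.*

All agents break ties in the same way. At the end agent $i$ outputs a minimizer $\hat x_i$ in the definition of $\tilde F_i(x_i)$.

**Theorem 3.2.2** *Under Assumptions 2.1.1 with all $d_i\le2$, Algorithm 3.2.1 is a time-triggered protocol that finds an $\epsilon$-solution with $O(\log(nN))$ rounds and $O(\log^4(nN))$ bits per agent.*

*Proof* With $\tilde F=\sum_i\tilde F_i$, the duality gap is

$$\Gamma(x,g)=E_0(x,g)+\sum_iE_i(x_i,g_i)=\big[\tilde F(x)+h(x)\big]+\big[F^*(g)+h^*(-g)\big].$$

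It is nonnegative on $B^n\times B^n$ and initially at most $4n$. The vector $g^*=-A^Ty^*\in B^n$ satisfies $g^*\in\partial F(x^*)$ and $-g^*\in\partial h(x^*)$. Since $\tilde F\le F$, it follows that $\Gamma(x^*,g^*)=0$. As $\Gamma$ is a function of $x$ plus a function of $g$, we get

$$\Gamma(x^*,g)+\Gamma(x,g^*)=\Gamma(x,g).$$

Compare $x^+$ with $(x+x^*)/2$ and $g^+$ with $(g+g^*)/2$. Lemma 3.1.1 and the convexity of $E_0\ge0$ in each argument yield

$$\Gamma(x^+,g)\le0.6\big(\Gamma(x,g)+\Gamma(x^*,g)\big)+5n\delta,\qquad\Gamma(x,g^+)\le0.6\big(\Gamma(x,g)+\Gamma(x,g^*)\big)+5n\delta.$$

Therefore

$$\Gamma(x^+,g^+)=\Gamma(x^+,g)+\Gamma(x,g^+)-\Gamma(x,g)\le0.8\,\Gamma(x,g)+10n\delta.$$

At the end, $\Gamma(x,g)\le1/(4N)+50n\delta=1/(2N)$. Since $h$ is 1-Lipschitz,

$$F(\hat x)+h(\hat x)-f^*\le\tilde F(x)+h(x)-\tilde F(x^*)=\Gamma(x,g)-\Gamma(x^*,g)\le\frac1{2N}.\qquad\square$$

**Remark 3.2.3** *In the DC optimal power flow problem of [14], a bus has two variables, its net injection and its phase angle. If the grid data are public and the buses can broadcast, this problem falls under Theorem 3.2.2.*

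## 4 Lower bounds for blocks of dimension at least three

We start from pointer chasing, in which each step determines where the next step must be looked up; see Nisan and Wigderson [18]. Two difficulties arise. A convex program admits mixtures of paths, and in a small block a mixture can hide an incorrect lookup. Repeating each lookup at many agents prevents this, but then a schedule could ask just one of them. We therefore distribute each pointer over a large committee, so that it is hard both to falsify and to read from a prescribed small set of agents.

### 4.1 Committees

Let $T$ be a large power of two. There are two teams of $\nu$ agents and one further agent 0, so $n=2\nu+1$. Let $W=2^b$. A *state* is a pair $v=(t,a)$ of a layer $t\in\{1,\dots,T\}$ and an address $a\in\{0,1\}^b$. Odd layers belong to the first team and even layers to the second. The *committee* $S_v$ is an ordered list of $s$ distinct members of the team owning the layer of $v$.

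Let $\mathcal F$ be a family of $\ell$-element subsets of $\{1,\dots,s\}$. A set $J$ of agents *exposes* $v$ if, for some set in $\mathcal F$, all members of $S_v$ in these positions belong to $J$.

**Lemma 4.1.1** *Let $T$ be sufficiently large and suppose that*

$$s^3\le\nu\le T^{200},\quad TW\le\nu^2,\quad8\log_2T\le\ell\le s,\quad\ell W\ge4T^3\nu,\quad|\mathcal F|\le8^\ell.$$

*Then the committees can be chosen such that*

*(a) committees of distinct states share at most 12 agents,*

*(b) every agent belongs to at most $m=2TWs/\nu$ committees,*

*(c) every set of at most $\nu/16$ agents exposes at most $W/T^3$ states of each layer.*

*Proof* Choose the committees independently and uniformly at random. Two of them share at least 13 agents with probability at most $(s^2/\nu)^{13}\le\nu^{-13/3}$. There are at most $\nu^4$ pairs, so (a) fails with probability at most $\nu^{-1/3}$.

The expected number of committees of an agent is at most $m/2$, and $m\ge8T^4$. By Chernoff's bound, (b) fails with probability at most $2\nu e^{-m/6}$.

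Fix a layer and a set $J$ of at most $\nu/16$ members of its team. A state is exposed with probability at most $8^\ell16^{-\ell}=2^{-\ell}$. For $j=\lceil W/T^3\rceil$, at least $j$ states are exposed with probability at most

$$(eT^32^{-\ell})^j\le2^{-\ell j/2}\le2^{-2\nu}.$$

Hence (c) fails with probability at most $T2^{-\nu}$. All three failure probabilities tend to zero. □

### 4.2 From committees to convex programs

Agent $i$ holds a private bit $Y_{v,i}$ for every $v$ with $i\in S_v$. Thus each state carries a word $Y_v\in\{0,1\}^s$. A public, possibly partial, map $\operatorname{dec}:\{0,1\}^s\to\{0,1\}^b$ turns words into addresses. All $Y_v$ will lie in its domain.

A *play* $\pi$ is a sequence of words $y_1,\dots,y_T$ in the domain of $\operatorname{dec}$. It defines addresses $a_1=0$ and $a_{t+1}=\operatorname{dec}(y_t)$, and states $v_t=(t,a_t)$. Its *outcome* is the first bit of $a_{T+1}$. The *true play* is the one with $y_t=Y_{v_t}$ for all $t$. It has *margin $\mu$* if, for every $t$, each word that decodes to an address other than $a_{t+1}$ differs from $Y_{v_t}$ in at least $\mu$ positions.

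Let $d\ge3$ and $\eta=\frac13m^{-1/(d-2)}$. By a volume comparison, the unit ball of $\mathbb R^{d-2}$ contains at least $m$ points at mutual distance at least $3\eta$. Lift them to the unit sphere of $\mathbb R^{d-1}$ and give each a partner on the sphere at distance $\eta$. In this way each agent $i$ receives public unit vectors $u_i(v,0),u_i(v,1)$ for its states $v$. The two vectors of one state have distance exactly $\eta$, and vectors of different states have distance at least $\eta$.

To a play we assign the point $x(\pi)$ with blocks

$$x_i(\pi)=\sum_{t:\,i\in S_{v_t}}\big(1,\ u_i(v_t,y_{t,i})\big)\in\mathbb R^d\quad(i\ne0),\qquad x_0(\pi)=\sqrt{Ts}\cdot\operatorname{outcome}(\pi).$$

Here $y_{t,i}$ is the bit of $y_t$ in the position of agent $i$. The public data of our program are

$$A=I,\qquad Q=\operatorname{conv}\{x(\pi):\pi\text{ a play}\},\qquad R=2\sqrt{Ts},\qquad\Lambda=1,\qquad\epsilon=R/N.$$

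All costs are zero and $X_0=[0,\sqrt{Ts}]$. For $i\ne0$, the private set $X_i$ is the convex cone generated by the vectors $(1,u_i(v,Y_{v,i}))$, intersected with the ball of radius $R$.

**Lemma 4.2.1** *Let the committees satisfy (a) and (b), and suppose that*

$$120\,T^2\eta^{-2}\le\mu\le s,\qquad N\ge24\,Ts\,\eta^{-2}/\mu.\tag{7}$$

*Then Assumptions 2.1.1 hold. If the true play has margin $\mu$, then for every $\epsilon$-solution the integer nearest to $\hat x_0/\sqrt{Ts}$ is the true outcome.*

*Proof* By (a), every play satisfies

$$\|x(\pi)\|^2\le Ts+2\sum_{t,t'}|S_{v_t}\cap S_{v_{t'}}|\le3Ts+24T^2\le R^2.$$

The point of the true play is feasible, so the assumptions hold with $y^*=0$.

Denote the true states by $v_t^*$. Let $I_t$ consist of the members of $S_{v_t^*}$ that belong to no other true committee. For $i\in I_t$ let $u_i^-=u_i(v_t^*,1-Y_{v_t^*,i})$, and define the linear function

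$$\varphi_i(\alpha,u)=(2\eta^{-2}-1)\alpha-2\eta^{-2}\langle u,u_i^-\rangle.$$

Its norm is at most $3\eta^{-2}$. For unit vectors $u$ we have $\varphi_i(1,u)=\eta^{-2}\|u-u_i^-\|^2-1$. This value is $0$ for the correct vector of $v_t^*$ and $-1$ for the incorrect one. For the vectors of all other states it lies in $[0,4\eta^{-2}]$. Hence

$$\varphi(x)=\sum_t\sum_{i\in I_t}\varphi_i(x_i)$$

is nonnegative on $\prod_iX_i$, and $\|\varphi\|\le3\eta^{-2}\sqrt{Ts}$.

If all addresses $a_1,\dots,a_{T+1}$ of a play are the true ones, then $\varphi(x(\pi))\le0$. Otherwise we call the play deviating and consider the first $t$ for which $a_{t+1}$ is wrong. The word $y_t$ has at least $\mu-12T$ incorrect bits in $I_t$, and each contributes $-1$. Positive terms arise only from agents in $S_{v_{t'}}\cap S_{v^*_{t''}}$ with $v_{t'}\ne v^*_{t''}$. There are at most $12T^2$ such terms. Thus a deviating play satisfies

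$$\varphi(x(\pi))\le-\mu+12T+48T^2\eta^{-2}\le-\mu/2.$$

By (2), there is $x=\sum_\pi\lambda_\pi x(\pi)\in Q$ with $\|\hat x-x\|\le\sqrt{Ts}/N$. The total weight $\lambda$ of the deviating plays satisfies

$$\lambda\mu/2\le-\varphi(x)\le\varphi(\hat x-x)\le3\eta^{-2}Ts/N.$$

So $\lambda\le1/4$, and $\hat x_0/\sqrt{Ts}$ differs from the true outcome by at most $1/4+1/N<1/2$. □

Both lower bounds use the following setting. From now on $v_t$ and $a_t$ refer to the true play. We choose $Y$ at random so that the margin is $\mu$ with probability $1-o(1)$ as $T\to\infty$. Given a protocol, we fix its random bits so that it succeeds with probability at least $2/3$ over $Y$. Agent 0 has no private information. By Lemma 4.2.1, the messages therefore determine the true outcome with probability at least $2/3-o(1)$.

Suppose that the protocol is time-triggered and sends at most $nT/64\le(T-1)\nu/16$ bits in total. List the bits by round and agent, and cut the list into windows $2,\dots,T$ of at most $\nu/16$ bits each. Window 1 is empty. Let $\Pi_t$ be the content of the first $t$ windows, and let $J_t$ be the set of agents that send in window $t$. Then $|J_t|\le\nu/16$, and $J_t$ *does not depend on $Y$*.

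In each proof we define a history $\mathcal H_t$ that contains $\Pi_t$. Let $e_t$ be the expected total variation distance between the law of $a_{t+1}$ given $\mathcal H_t$ and the uniform law. For every function $\Delta$ with values in $[0,1]$,

$$\mathbb E\,\Delta(\mathcal H_{t-1},a_t)\le e_{t-1}+\frac1W\sum_a\mathbb E\,\Delta(\mathcal H_{t-1},a).\tag{8}$$

No function of the messages equals the outcome with probability above $1/2+e_T$. It therefore suffices to show $e_T=o(1)$ to reach a contradiction. We write $H(\cdot)$ for entropy in bits.

### 4.3 Blocks of dimension three

**Lemma 4.3.1** *Let $Z$ be a sum of independent $\{0,1\}$-valued variables, with $\operatorname{Var}Z=V>0$. For every integer $P\ge1$, the law of $Z\bmod2P$ is within total variation distance $2P/\sqrt V$ of the uniform law.*

*Proof* For $|\omega|\le\pi$ we have

$$|\mathbb Ee^{\mathrm i\omega Z}|\le\exp(-2V\sin^2(\omega/2))\le\exp(-2V\omega^2/\pi^2).$$

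Fourier inversion gives $\max_j\Pr(Z=j)\le1/\sqrt V$. The law of $Z$ is log-concave and hence unimodal, so this maximum equals the distance between the laws of $Z$ and $Z+1$. Adding an independent uniform element of $\{0,\dots,2P-1\}$ thus changes the law by at most $2P/\sqrt V$, and it makes the residue uniform. □

**Theorem 4.3.2** *For every sufficiently large $N$ there are public data with parameter $N$, with $n\le N^4$ agents, all $d_i\le3$, $A=I$ and a polytope $Q$, for which every time-triggered protocol sends more than $nN^{1/33}/128$ bits.*

*Proof* Let $T$ be the largest power of two with $T^{33}\le N$, and set

$$\mu=T^{13},\quad P=T^{15},\quad r=T^{34},\quad W=T^{73},\quad\nu=T^{103},\quad s=br,\quad\ell=r/2.$$

Divide the $s$ positions into $b$ parts of size $r$. Let $\mathcal F$ consist of all $\ell$-element subsets of a single part, so $|\mathcal F|\le b4^\ell\le8^\ell$. Lemma 4.1.1 applies with $m=2bT^5$. Thus $\eta^{-2}=36b^2T^{10}$. Since $b=73\log_2T$, condition (7) holds for large $T$.

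For a word with $Z_j$ ones in part $j$, let the $j$th bit of its decoded address be $\lfloor Z_j/P\rfloor\bmod2$. Let all bits $Y_{v,i}$ be independent and uniform.

The state $v_t$ depends only on earlier layers, so $Y_{v_t}$ is uniform. The margin is $\mu$ unless one of the $Tb$ counts of the true play has its residue modulo $P$ outside $[\mu,P-\mu)$. By Lemma 4.3.1 this has probability at most $Tb\,(2\mu/P+4P/\sqrt r)=o(1)$.

Assume that at most $nT/64$ bits are sent, and let

$$\mathcal H_t=(\Pi_t,\ Y_{v_1},\dots,Y_{v_{t-1}}).$$

This history determines $v_1,\dots,v_t$. Prescribing its value imposes a separate condition on the input of each agent. Hence the inputs of the agents are independent given $\mathcal H_t$.

Let $t\ge2$. For a state $v$ of layer $t$ and $i\in S_v$ put

$$\rho_{v,i}=1-4\operatorname{Var}(Y_{v,i}\mid\mathcal H_{t-1})\ge0.$$

Pinsker's inequality and the subadditivity of entropy give

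$$\sum_{v,i}\mathbb E\rho_{v,i}\le2\sum_{v,i}\big(1-H(Y_{v,i}\mid\mathcal H_{t-1})\big)\le2H(\mathcal H_{t-1})\le2(T\nu/16+Ts)\le T\nu.$$

Call $v$ *bad* if $\sum_i\rho_{v,i}>r/4$ or if $J_t$ exposes $v$. By Markov's inequality and (c), the expected fraction of bad states in layer $t$ is at most $4T\nu/(rW)+T^{-3}=5T^{-3}$. By (8), the true state $v_t$ is bad with probability at most $e_{t-1}+5T^{-3}$.

Passing from $\mathcal H_{t-1}$ to $\mathcal H_t$ imposes new conditions only on agents in $J_t$ and in $S_{v_{t-1}}$. The latter belong to the other team. So the conditional laws of the members of $S_{v_t}\setminus J_t$ do not change.

If $v_t$ is not bad, each of its parts has at least $r/2$ members outside $J_t$. Given $\mathcal H_t$, its $b$ counts are then independent, and each has variance at least $(r/2-r/4)/4=r/16$. By Lemma 4.3.1, the conditional law of $a_{t+1}$ is within $8bP/\sqrt r=8bT^{-2}$ of uniform. The same estimate gives $e_1\le8bT^{-2}$. We conclude that

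$$e_t\le e_{t-1}+5T^{-3}+8bT^{-2},$$

so $e_T=o(1)$, a contradiction. Finally, $T/64>N^{1/33}/128$. □

### 4.4 Nearly tight bounds in higher dimension

In higher dimension an agent can sit on many more committees without making $\eta$ small. This allows us to use additive secret sharing, whose margin is almost the size of the committee.

**Theorem 4.4.1** *There are absolute constants $c,N_0>0$ such that the following holds for all $N\ge N_0$ and $d\ge23$. Put*

$$\tau=c\,N^{1-20/d}/\log^2N.$$

*There are public data with parameter $N$, with $n\le N^{10}$ agents, all $d_i\le d$, $A=I$ and a polytope $Q$, for which*

*(i) every time-triggered protocol sends more than $n\tau$ bits,*

*(ii) every protocol that sends at most $n\tau$ bits uses more than $\tau$ rounds.*

*Proof* Let $T$ be the smallest power of two with $T\ge64\tau$, and set

$$\mu=r=T^3,\quad\nu=T^{10},\quad W=T^{15},\quad\ell=8\log_2T,\quad s=br\ell.$$

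Divide the positions into $b$ parts, and each part into $r$ groups of size $\ell$. Let $\mathcal F$ be the family of groups. Lemma 4.1.1 applies with $m\le T^{10}$, so $\eta^{-2}\le9T^{20/(d-2)}$. Since $d\ge23$, the first condition in (7) holds for large $T$. The second follows from

$$216\,b\ell\,T^{1+20/(d-2)}\le N.$$

This inequality holds for small $c$, because $b\ell=120\log_2^2T$ and $(1-20/d)(1+20/(d-2))\le1$.

A word is in the domain of $\operatorname{dec}$ if, within each part, all groups have the same parity. These $b$ parities form the decoded address. Changing the address requires at least $r$ changed bits, so the margin is always $\mu$. Choose the words $Y_v$ independently and uniformly from this domain, and put $\xi_v=\operatorname{dec}(Y_v)$. Let

$$\mathcal H_t=(\Pi_t,\ a_1,\dots,a_t).$$

Prescribing its value imposes a separate condition on each team. Hence the inputs of the two teams are independent given $\mathcal H_t$. Clearly $e_1=0$.

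(i) Assume that at most $n\tau\le nT/64$ bits are sent, and let $t\ge2$. Let $U$ consist of the entire inputs of those agents in $J_t$ that belong to the team owning layer $t$. Let $Y'$ be the input of the other team. Then $\mathcal H_t$ is a function of $(\mathcal H_{t-1},U,Y')$, and $a_t$ is a function of $(\mathcal H_{t-1},Y')$.

Consider the total variation distance from uniform of the law of $\xi_{(t,a)}$ given $(\mathcal H_{t-1},U)$. Let $\Delta(\mathcal H_{t-1},a)$ be its conditional expectation given $\mathcal H_{t-1}$. Further conditioning can only increase an expected distance from uniform. Together with the conditional independence of the teams, this gives

$$e_t\le\mathbb E\,\Delta(\mathcal H_{t-1},a_t).\tag{9}$$

If $J_t$ does not expose a state, then $U$ misses a bit in each of its groups. Given $U$, the values $\xi_{(t,a)}$ of the unexposed states are therefore independent and uniform. It follows that

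$$\sum_{a\ \text{unexposed}}\big(b-H(\xi_{(t,a)}\mid\mathcal H_{t-1},U)\big)\le H(\mathcal H_{t-1})\le T\nu.$$

Now (8), (9), property (c), and the inequalities of Pinsker and Jensen yield

$$e_t\le e_{t-1}+T^{-3}+\sqrt{T\nu/W}\le e_{t-1}+2T^{-2}.$$

Thus $e_T=o(1)$, a contradiction.

(ii) Consider any protocol with at most $n\tau$ bits and at most $\tau\le T-1$ rounds. Take its rounds as the windows $2,\dots,T$. Let $U$ now consist of the messages sent in window $t$ by the team owning layer $t$. It is a function of $\mathcal H_{t-1}$ and the input of this team, so (9) holds as before.

All messages, including the empty ones, can be encoded with $2(n\tau+nT)\le7T\nu$ bits. Hence

$$\sum_a\big(b-H(\xi_{(t,a)}\mid\mathcal H_{t-1},U)\big)\le H(\mathcal H_{t-1},U)\le7T\nu+Tb\le8T\nu.$$

We obtain $e_t\le e_{t-1}+3T^{-2}$, and again $e_T=o(1)$. □

**Corollary 4.4.2** *Consider problems (1) under Assumptions 2.1.1 with $n\le N^{10}$ and all $d_i\le\lceil\log_2N\rceil$, for large $N$. In the worst case, the best time-triggered protocol sends between $\Omega(N/\log^2N)$ and $O(N\log^2N)$ bits per agent on average. Algorithm 2.3.1 sends $O(\log^4N)$ bits for every agent. Among all protocols with polylogarithmically many bits per agent, its number of rounds is optimal up to a factor $O(\log^2N)$.*

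*Proof* For $d=\lceil\log_2N\rceil$ we have $N^{20/d}\le2^{20}$. Combine Theorem 4.4.1, Theorem 2.3.2 and Remark 2.3.3(ii). □

**Remark 4.4.3** *In both constructions a play can be generated bit by bit while remembering only the current state, the position, the intended next address and a running count. Hence $Q$ is a linear image of the unit flow polytope of an acyclic graph of size polynomial in $N$. With auxiliary variables, the hard instances are linear feasibility problems of polynomial size.*

### 4.5 Conclusions

For separable convex programs with public coupling and broadcast communication, the worst-case value of event-triggering has a sharp threshold. With at most two variables per agent, a periodic protocol already needs only polylogarithmically many bits. From three variables on, every fixed schedule needs a power of $1/\epsilon$, while event-triggered communication stays polylogarithmic and keeps the $O(1/\epsilon)$ round bound.

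The results concern communication only. Our protocols evaluate volumes or solve global model problems, and they do not restrict messages to neighbors as the method of [14] does. The lower bounds are asymptotic and use a specially constructed coupling polytope. The exact exponent for fixed $d\ge3$ remains open, as does the question whether the separation persists for sparse equality constraints.
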